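# Integrate the Replies, Amplify the Errors: Sharp Accuracy Rates for Learning Projective Tools from Terminal Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

How many terminal replies does it take to learn hidden tools accurately? Recent work recovers projective tool dynamics to error $\varepsilon$ from $\widetilde O(\varepsilon^{-5})$ or $\widetilde O(\varepsilon^{-5/2})$ noisy scalars when the readout is $C^5$, and from $\widetilde O(\varepsilon^{-2})$ when it has a public holomorphic envelope. We determine how far these rates can be improved. We assume that the tools generate the full product of special linear algebras, that the readout is continuous and nowhere locally independent of a record, and that the system and readout lie in a known compact class. Constants depend on this class. Then $O(\varepsilon^{-2})$ short experiments always suffice, with no differentiability. When all words are legal, almost every system has one of two local minimax rates. If the tools point strictly into a convex cone containing some record, the rate is $\varepsilon^{-2}$, however long the experiments are. If no record lies in an invariant cone, it is $\log(1/\varepsilon)$, and the optimal total physical time is $\log^2(1/\varepsilon)$. For reversible tools that must stay inside a convex buffer, however small, the rate is $\log(1/\varepsilon)\log\log(1/\varepsilon)$. The matching lower bounds hold for a known Lipschitz readout and one unknown scalar.

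## 1 Introduction

Anonymous (2027) showed that scalar replies to replayed tool sequences can reveal hidden records and the matrices that move them. That construction estimates derivatives of the replies with respect to call durations. Its cost therefore depends on the smoothness of the unknown readout, and its best rate is $\widetilde O(\varepsilon^{-2})$. We ask whether the smoothness is needed and whether that rate is final.

Smoothness is not needed. Different durations can lead to the same state, and then they give the same mean reply under every readout. Integrating this identity gives finitely many smooth equations for the tools. They yield the rate $\varepsilon^{-2}$ even for nowhere differentiable readouts.

Whether that rate is final depends on the tools. Tools that contract a cone damp small errors, and long experiments do not help. Without an invariant cone, some word carries the state across the stable manifold of a saddle. Repeating the word that creates the saddle magnifies an error exponentially, and finitely many such crossings detect every parameter. The number of replies falls to $\log(1/\varepsilon)$.

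Amplification can push the state out of its buffer. For reversible tools it can be done inside any buffer, at the price of a factor $\log\log(1/\varepsilon)$. We show that this factor cannot be removed.

All results concern raw tools and the reference state, at fixed dimension and conditioning, under the assumptions of Section 3. With failure probability $\delta$, the rates are:

| Tools | Legal words | Optimal number of endpoints |
|---|---|---|
| Some record damped | all, or buffered | $\varepsilon^{-2}\log\frac1\delta$ |
| Every record cone-free | all | $\log\frac1\varepsilon+\log\frac1\delta$ |
| Reversible | buffered | $\log\frac1\varepsilon\cdot\left(\log\log\frac1\varepsilon+\log\frac1\delta\right)$ |

## 2 Related Work

**Learning from terminal feedback.** The closest results are the upper bounds in Section 6 and Appendices D–E of Anonymous (2027). Its excitation lower bound, Theorem D.1, concerns dimension in a restricted language and says nothing about accuracy rates. We reuse its regular words, which go back to Krener (1974), and adapt its maximal-parabolic and Goursat arguments. Yuan & Liu (2026) characterize recoverability on compact world classes and obtain nonparametric rates from state readouts. Our pilot is a compactness argument of the same kind.

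**Avoiding derivatives.** Integration by parts underlies average-derivative estimation (Powell et al., 1989) and weak-form system identification (Messenger & Bortz, 2021). Here the state is hidden, so the integration takes place in duration space, along the fibres of a candidate model.

**Amplification.** Long sequences give total time of order $1/\varepsilon$ in phase estimation and gate-set tomography (Kimmel et al., 2015; Nielsen et al., 2021). Exponential sensitivity is exploited in explosive linear systems (Sarkar & Rakhlin, 2019), nonlinear quantum mechanics (Abrams & Lloyd, 1998), and chaotic or saddle-based metrology (Fiderer & Braun, 2018; Shao et al., 2026). Bisection onto a stable manifold is a standard numerical device (Skufca et al., 2006). Invariant cones of bilinear systems are studied by do Rocio et al. (2006). Our contribution is to show that cones decide, almost everywhere, whether all parameters can be amplified through an unknown bounded readout.

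**Noisy and safe search.** Backtracking removes the $\log\log$ factor from noisy binary search (Feige et al., 1994), and we adapt that idea. Our buffered lower bound shows that the factor returns when a badly placed query counts as failure. Ahmadi et al. (2023) study safe identification from state observations.

## 3 Access and Estimation Objective

Let $X=\prod_{i=1}^m\mathbb P^{q_i-1}$, with known $q_i\ge2$. Let $G=\prod_i SL_{q_i}(\mathbb R)$, with Lie algebra $\mathfrak g=\bigoplus_i\mathfrak g_i$. A *system* $\theta=(A_1,\dots,A_k,s)$ consists of tools $A_e=(A_{e,i})_i$ that generate $\mathfrak g$ and a reference state $s\in X$. Zero blocks encode supports.

A word $w$ is a finite, possibly empty, sequence of calls $(e,t)$ with $t>0$. Its total duration is $|w|$, and $w_\theta\in G$ is the product of the corresponding $e^{tA_e}$. Products are executed from right to left. One endpoint in the *world* $\omega=(\theta,h)$ returns
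$$Y=F_\omega(w)+\xi,\qquad F_\omega(w)=h(w_\theta s),$$
with independent $N(0,\sigma^2)$ noise, $\sigma>0$. The upper bounds need only conditionally centered sub-Gaussian noise.

**Classes.** A readout $h\in C(X)$ is *active* if there is no nonempty open product set on which it is independent of some record. Every analytic function that depends on all records is active. A *class* $\mathcal C$ is a known set of worlds with active readouts, compact when $h$ carries the uniform norm. It may be infinite-dimensional. Compactness is our meaning of fixed conditioning.

**Error.** Let $\Gamma$ consist of projective coordinate changes in each record and permutations of records of equal size. The quotient $\mathcal M$ of the systems by $\Gamma$ is a manifold (Appendix A). Error is distance in a fixed Riemannian metric on $\mathcal M$. Locally, this is comparable to the error in all matrices and the reference after one common alignment.

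Let $N_{\mathcal C}(\varepsilon,\delta)$ be the least cap on endpoints under which some adaptive randomized learner has error at most $\varepsilon$ with probability at least $1-\delta$ in every world of $\mathcal C$. Define $\mathrm{Time}_{\mathcal C}$ in the same way, charging $1+|w|$ per endpoint.

**Buffers.** A *buffer* is a product $K=\prod_iK_i$ that contains every reference state of $\mathcal C$, where $K_i$ is bounded, open and convex in an affine chart. A word is legal if its whole trajectory stays in $K$. Define $N^K_{\mathcal C}\ge N_{\mathcal C}$ by counting any illegal word as failure.

**Cones.** A *proper* cone $\mathsf C$ is closed and convex, has nonempty interior, and contains no line. A matrix $A$ is *strictly inward* on $\mathsf C$ if
$$\varphi(Ax)>0\quad\text{whenever}\quad 0\ne x\in\mathsf C,\quad 0\neq\varphi\in\mathsf C^*,\quad\varphi(x)=0.\tag{1}$$
On the orthant this means that $A$ is strictly Metzler. The weak form of (1) is equivalent to $e^{tA}\mathsf C\subseteq\mathsf C$ for all $t\ge0$ (Schneider & Vidyasagar, 1970).

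- Record $i$ is *damped* if some proper cone has a representative of $s_i$ in its interior and every nonzero $A_{e,i}$ is strictly inward on it.
- Record $i$ is *cone-free* if no proper cone containing a representative of $s_i$ is preserved by all $e^{tA_{e,i}}$, $t\ge0$.
- The tools are *reversible* if $\sum_ec_eA_e=0$ for some $c_e>0$.

**Hard families.** Lower bounds use one-parameter families with a fixed Lipschitz readout. A *clock family* multiplies one nonzero block $A_{e,i}$ by $1+u$, for $0\le u\le u_0$. A *reference family* moves one $s_i$ affinely along a nondegenerate segment in $K_i$.

Throughout, $\delta\le1/8$ and $\varepsilon$ is sufficiently small. Constants in $\lesssim,\gtrsim,\asymp$ may depend on $\mathcal C$, $K$, $\sigma$ and the duration bound $\tau$ below, but not on $\varepsilon$ or $\delta$.

## 4 From Continuous Readouts to the Parametric Rate

**Theorem 4.1 (Recovery without derivatives).** *For every class $\mathcal C$ and every $\tau>0$, a nonadaptive learner attains error $\varepsilon$ with probability at least $1-\delta$ from $O(\varepsilon^{-2}\log(1/\delta))$ endpoints. Its words have a fixed number of calls and duration at most $\tau$. In particular, $N^K_{\mathcal C}\lesssim\varepsilon^{-2}\log(1/\delta)$ for every buffer $K$.*

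**Why smoothness is unnecessary.** Let $E_\theta(t)$ be the state reached by a fixed call pattern with durations $t$. If a compactly supported field $V_\theta$ is tangent to the fibres of $E_\theta$, then
$$\int h(E_\theta(t))\operatorname{div}V_\theta(t)\,dt=0$$
for every continuous $h$. Only the known weight depends on the candidate system. Appendix B shows that finitely many such equations have an invertible Jacobian on $\mathcal M$.

**Theorem 4.2 (Cones force the parametric rate).** *Suppose $\mathcal C$ contains a clock family for the block $A_{e,i}$. All conditions below refer to $u=0$.*

1. *If record $i$ is damped, then $N_{\mathcal C}\gtrsim\varepsilon^{-2}\log(1/\delta)$.*
2. *Suppose all flows on record $i$ preserve a proper cone $\mathsf C$, the block $A_{e,i}$ is strictly inward, and $\overline{K_i}\subset\mathbb P(\operatorname{int}\mathsf C)$. Then $N^K_{\mathcal C}\gtrsim\varepsilon^{-2}\log(1/\delta)$.*

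Neither part limits word length. The second covers diagonal and strictly Metzler tools in a buffered simplex. These are the raw tools used in Appendices E and F.2 of Anonymous (2027).

## 5 Exponential Accuracy without Invariant Cones

**Theorem 5.1 (Logarithmic recovery).** *If every record of every world in $\mathcal C$ is cone-free, a single learner achieves*
$$N_{\mathcal C}\lesssim\log\frac1{\varepsilon\delta},\qquad\mathrm{Time}_{\mathcal C}\lesssim\log^2\frac1{\varepsilon\delta}.$$
*Conversely, every class containing a clock family has $N_{\mathcal C}\gtrsim\log\frac1{\varepsilon\delta}$ and $\mathrm{Time}_{\mathcal C}\gtrsim\log^2\frac1\varepsilon$.*

**Why every parameter can be amplified.** Some word $g$ has distinct positive eigenvalues on each record. If the reachable vectors stayed on one side of its repelling hyperplane, they would generate an invariant cone. Hence some prefix lands on that hyperplane, and $g^n$ magnifies any departure from it exponentially. Many durations reach the same landing point. A parameter change that preserves all these landings to first order must be a coordinate change.

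**Corollary 5.2 (Dichotomy).** *Fix the supports. Almost every system $\theta_0$ with these supports either has a damped record or has only cone-free records. Let $\mathcal C=V\times\mathcal H$, where $V$ is a sufficiently small compact neighborhood of such a $\theta_0$ with the same supports, and $\mathcal H$ is a compact set of active readouts with a Lipschitz member. Then, respectively,*
$$N_{\mathcal C}\asymp\varepsilon^{-2}\log\frac1\delta\qquad\text{or}\qquad N_{\mathcal C}\asymp\log\frac1{\varepsilon\delta}.$$

For example, take $s=[1:1]$ and
$$A_1=\begin{pmatrix}0&1\\a&0\end{pmatrix},\qquad A_2=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad |a|<\tfrac16.$$
These matrices share no complex eigenvector, so they generate $\mathfrak{sl}_2$. For $a>0$ both are strictly Metzler. For $a<0$ some $e^{tA_1}$ equals $-I$, so the record is cone-free. The sign of one entry separates the two rates.

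## 6 Buffers and the Cost of Legality

**Theorem 6.1 (Sharp buffered rate).** *If every world of $\mathcal C$ has reversible tools, then for every buffer $K$,*
$$N^K_{\mathcal C}\lesssim\log\frac1\varepsilon\cdot\log\frac{\log(1/\varepsilon)}{\delta}.$$
*The reverse inequality holds, for arbitrary tools, whenever $\mathcal C$ contains a reference family.*

**Why legality has a price.** A projective map that strongly magnifies a small difference also sends some nearby state out of the buffer. The learner must therefore rule out the alternatives at one scale before it queries at the next. There are $\log(1/\varepsilon)$ scales, and a mistake at any of them cannot be repaired.

## 7 Discussion and Limitations

Under the stated assumptions, invariant cones and buffers govern the cost of accuracy, and differentiability of the readout plays no role.

Our constants come from compactness. We claim neither polynomial dependence on dimension nor computational efficiency, so the polynomial discovery guarantee of Anonymous (2027) is not superseded. The logarithmic rates use the model's deterministic replay and exact durations. They concern tools and states: an unknown additive offset in the score still costs $\varepsilon^{-2}$ endpoints. The lower bounds concern raw words and do not cover additional program or payload calls. We do not classify the null set in Corollary 5.2, or buffered systems outside Theorems 4.2 and 6.1.

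## Proof Guide

Appendix A proves identifiability and reduces each upper bound to a local problem. Appendix B proves Theorem 4.1. Appendix C proves the upper bounds in Theorems 5.1 and 6.1 and the genericity needed for Corollary 5.2. Appendix D proves the lower bounds.

## A Identifiability and Localization

### A.1 Regular words and normal forms

Let $W_\theta(t)$, $t\in\mathbb R^\ell$, be the product along the pattern $1,\dots,k$ repeated $4(\dim\mathfrak g)^2$ times. Put $E_\theta(t)=W_\theta(t)s$ and $Q=(0,\tau/\ell)^\ell$.

Generators of a $d$-dimensional matrix Lie algebra admit a positive word of at most $d^2$ calls whose duration directions span the algebra (Anonymous, 2027, Lemma A.3). If $d\le2\dim\mathfrak g$, that word is a subsequence of our pattern. Analyticity of minors then gives:

**(R)** *If $k$ matrices generate a Lie algebra of dimension at most $2\dim\mathfrak g$, their product along this pattern is a submersion into the associated connected group on an open dense subset of $Q$.*

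The group $\Gamma$ is a closed subgroup of $\operatorname{Aut}\mathfrak g$. Some Lie monomials in the tools form a basis of $\mathfrak g$. Thus $\gamma$ and $\gamma^{-1}$ are determined by the pair $(\theta,\gamma\theta)$, and they converge whenever that pair converges. The action is free and proper, so $\mathcal M$ is a manifold.

Given $\omega_0=(\theta_0,h_0)$, choose a smooth local section $\vartheta\mapsto\theta(\vartheta)$ over a chart of $\mathcal M$, with $\theta(0)=\theta_0$. Here $\vartheta$ lies in a closed cube $B\subset\mathbb R^p$ centered at zero, and $|\cdot|$ is the maximum norm.

A world over $B$ is $(\gamma\theta(\vartheta),h)$ for unique $\gamma,\vartheta$, which depend continuously on the world. It has the same replies as its *normal form* $(\theta(\vartheta),h\circ\gamma)$. The normal forms and the elements $\gamma$ arising from $\mathcal C$ form compact sets. We work in normal form and abbreviate $\theta(\vartheta)$ to $\vartheta$.

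### A.2 Visibility and rigidity

Let $\mathfrak p_x$ be the stabilizer algebra of $x\in X$, and write $T_xX=\bigoplus_iT_i$. The algebra $\mathfrak p_x$ acts on $T_xX$ as $\bigoplus_i\mathfrak{gl}(T_i)$. Indeed, $\operatorname{diag}(-\operatorname{tr}M,M)$ acts on $T_i$ by $M+(\operatorname{tr}M)I$.

**Lemma A.1.** *Let $h$ be active, $O\subset G$ nonempty and open, and $Z\in\mathfrak g$. If $h(ge^{yZ}x)=h(gx)$ for all $g\in O$ and $|y|<y_0$, where $y_0>0$, then $Z\in\mathfrak p_x$.*

*Proof.* The left-invariant fields that annihilate the distribution $g\mapsto h(gx)$ on $O$ form a Lie algebra $\mathfrak k$. It contains $\mathfrak p_x$ and $Z$. If $Z\notin\mathfrak p_x$, the nonzero submodule $\mathfrak k/\mathfrak p_x\subseteq T_xX$ contains some $T_i$. Hence $\mathfrak k\supseteq\mathfrak g_i$, and $h$ is independent of record $i$ on an open product set. This contradicts activity. □

**Lemma A.2.** *If $h,h'$ are active and $h\circ E_\theta=h'\circ E_{\theta'}$ on $Q$, then $\theta'\in\Gamma\theta$.*

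*Proof.* The pairs $(A_e,A_e')$ generate an algebra $\mathfrak l\subseteq\mathfrak g\oplus\mathfrak g$ that projects onto both summands. By (R), $h(gs)=h'(g's')$ for $(g,g')$ in an open subset of its connected group.

Suppose $(Z,Z')\in\mathfrak l$ and $Z'\in\mathfrak p_{s'}$. Locally,
$$h(ge^{yZ}s)=h'(g'e^{yZ'}s')=h'(g's')=h(gs),$$
so $Z\in\mathfrak p_s$ by Lemma A.1. In particular, the ideal $\{Z:(Z,0)\in\mathfrak l\}$ lies in $\mathfrak p_s$ and is therefore zero. By symmetry, $\mathfrak l$ is the graph of an automorphism that takes $\mathfrak p_s$ to $\mathfrak p_{s'}$.

An automorphism permutes the factors and acts on each by conjugation, possibly composed with negative transpose when $q_i\ge3$. Negative transpose takes a line stabilizer to a hyperplane stabilizer, which fixes no line. So the automorphism belongs to $\Gamma$ and takes $s$ to $s'$. □

Below, a dot denotes the derivative at $\vartheta=0$ in a direction $\dot\vartheta$, and $d$ denotes the derivative in $t$. We use product charts on $X$.

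**Lemma A.3.** *For every $\dot\vartheta\ne0$ there are a record $i$ and an open dense subset of $Q$ on which $dE$ is onto and*
$$d\dot E(\ker dE)\supseteq T_i.\tag{2}$$

*Proof.* Let $\iota^2=0$. The elements $A_e+\iota\dot A_e$ generate a subalgebra $\mathfrak l\subseteq\mathfrak g\oplus\iota\mathfrak g$, which acts on $TX$. The point $(E,\dot E)(t)$ is the image of $(s,\dot s)$ under the lifted word. By (R), at generic $t$ the image of $d(E,\dot E)$ is $\mathfrak l\cdot(E,\dot E)$. In particular, $dE$ is onto.

The set $\{Z:\iota Z\in\mathfrak l\}$ is an ideal of $\mathfrak g$. If it contains $\mathfrak g_i$, the image contains $0\oplus T_i$, which is (2).

Otherwise $\mathfrak l$ is the graph of a derivation of $\mathfrak g$, so $\dot A_e=[Z,A_e]$ for a single $Z$. Subtract the infinitesimal coordinate change $Z$ from the perturbation. This changes $\dot E$ by a function of $E$ and leaves $d\dot E|_{\ker dE}$ unchanged. Now $\dot A_e=0$ for all $e$. Since the section is transverse to the $\Gamma$-orbit, some $\dot s_i$ is nonzero, and hence $\dot E_i\ne0$. The stabilizer of $E_i$ in $\mathfrak g_i$ acts as $\mathfrak{gl}(T_i)$, so the image again contains $0\oplus T_i$. □

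### A.3 The pilot

**Lemma A.4.** *Let $\mathcal L$ be a set of words. For each $\omega_0\in\mathcal C$, let $U(\omega_0)$ be a relatively open subset of $\mathcal C$ containing every world with the same means as $\omega_0$ on $\mathcal L$. There is a finite list of worlds $\omega_j$ such that $O(\log(1/\delta))$ endpoints, on finitely many fixed words of $\mathcal L$, find a $j$ with the true world in $U(\omega_j)$, with probability at least $1-\delta/2$.*

*Proof.* Compactness of $\mathcal C\setminus U(\omega_0)$ gives a finite $S\subset\mathcal L$ and $\kappa>0$ such that $\max_S|F_\omega-F_{\omega_0}|\ge3\kappa$ outside $U(\omega_0)$. Finitely many of the open sets $\{\max_{S_j}|F_\omega-F_{\omega_j}|<\kappa_j\}$ cover $\mathcal C$. Estimate all the means involved to within $\min_j\kappa_j$. Some $j$ then has empirical discrepancy below $2\kappa_j$, and every such $j$ is correct. □

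It therefore suffices to give a learner on each $U(\omega_0)$.

## B The Parametric Upper Bound

**Separating weights.** Fix $\dot\vartheta\neq0$. Take a small ball in the set given by Lemma A.3. On this ball, for small $\vartheta$, let $\Pi_\vartheta(t)$ be the orthogonal projection onto $\ker dE_\vartheta(t)$. For a smooth vector field $\phi$ compactly supported in the ball, put $\psi_\vartheta=\operatorname{div}(\Pi_\vartheta\phi)$. Then
$$\int(h\circ E_\vartheta)\,\psi_\vartheta\,dt=0\qquad\text{for every }h\in C(X).\tag{3}$$
For smooth $h$ this is integration by parts. Uniform approximation gives the general case.

Write $f_0=h_0\circ E_0$. We claim that $\int f_0\dot\psi\ne0$ for some $\phi$. Suppose not. Differentiating $dE_\vartheta\,\Pi_\vartheta=0$ gives $dE\,\dot\Pi=-d\dot E\,\Pi$. By (2), the range of this matrix contains $T_i$. Pass to a smaller ball on which its rank is constant.

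Any smooth field $V$ compactly supported there, with $dE\,V\in T_i$, can be written as $V=\Pi\phi_1+\dot\Pi\phi_2$. Take
$$\phi_2=(dE\,\dot\Pi)^\dagger dE\,V,\qquad\phi_1=V-\dot\Pi\phi_2\in\ker dE.$$
By (3) and our supposition, $\int f_0\operatorname{div}V=0$ for all such $V$. In coordinates where $E$ is a projection, this says that the distributional derivatives of $h_0$ in record $i$ vanish on an open set. This contradicts activity.

The functionals $\dot\vartheta\mapsto\int f_0\dot\psi$ therefore have no common kernel. Stack $p$ independent ones into a weight $\Psi_\vartheta:Q\to\mathbb R^p$, and set $M_f(\vartheta)=\int f\Psi_\vartheta$. Then $DM_{f_0}(0)$ is invertible. After shrinking $B$, there are $c,\kappa>0$ such that
$$|M_f(\vartheta)-M_f(\vartheta')|\ge c|\vartheta-\vartheta'|\qquad(\vartheta,\vartheta'\in B,\ \|f-f_0\|_\infty<\kappa).\tag{4}$$

**Estimation.** Let $U(\omega_0)$ require $\vartheta\in\operatorname{int}B$ and $\|f-f_0\|_\infty<\kappa$, where $f=h\circ E_\vartheta$ on $Q$. By Lemma A.2, Lemma A.4 applies with $\mathcal L=\{W(t):t\in Q\}$.

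Draw $t_1,\dots,t_N$ uniformly from $Q$, query the words $W(t_r)$, and let $\hat\vartheta$ minimize over $B$ the norm of
$$\widehat M(\vartheta')=\frac{\operatorname{vol}Q}{N}\sum_rY_r\Psi_{\vartheta'}(t_r).$$
Each derivative of $\widehat M-M_f$ is an average of $N$ centered, uncorrelated terms with bounded variance. The Sobolev inequality on $B$ gives $\mathbb E\sup_B|\widehat M-M_f|^2\lesssim1/N$.

By (3), $M_f$ vanishes at the true $\vartheta$. Hence (4) gives $c|\hat\vartheta-\vartheta|\le2\sup_B|\widehat M-M_f|$. Take $N\asymp\varepsilon^{-2}$, and return the coordinatewise median of $O(\log(1/\delta))$ repetitions. No query depends on a reply. For small $\tau$, all queries are legal in a given buffer. This proves Theorem 4.1. □

## C Amplification

### C.1 Cones and crossings

Fix a vector $\tilde s_i$ representing $s_i$.

**Lemma C.1.** *Record $i$ is cone-free if and only if every nonzero covector takes both signs on $\{w_\theta\tilde s_i:w\text{ a word}\}$.*

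*Proof.* An invariant proper cone lies in a half-space, which proves one direction. Conversely, suppose the orbit lies in a closed half-space. Its closed convex conic hull $\mathsf C$ is invariant. The subspaces $\operatorname{span}\mathsf C\neq0$ and $\mathsf C\cap-\mathsf C\ne\mathbb R^{q_i}$ are invariant under $\mathfrak g_i$. Irreducibility makes $\mathsf C$ proper. □

*Proof of Corollary 5.2 from the theorems.* By compactness of the sphere, finitely many words witness the condition in Lemma C.1. Being cone-free is therefore open. Being damped is open at fixed supports, by compactness of the unit pairs in (1).

Suppose record $i$ lies in an invariant proper cone $\mathsf C$. Choose $v\in\operatorname{int}\mathsf C$ and $\psi\in\operatorname{int}\mathsf C^*$. Add $uv$ to the representative of $s_i$ in $\mathsf C$, and add $u(v\psi^\top-\psi(v)I/q_i)$ to each nonzero block on that record. Now (1) holds with margin $cu$ on unit pairs. So for every small $u$, a ball of radius $c'u$ of systems with record $i$ damped lies within distance $O(u)$.

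The set where record $i$ is neither damped nor cone-free thus has no density point, and it is null by Lebesgue's density theorem. Theorems 4.1, 4.2 and 5.1 give the rates. □

### C.2 Probes

Some word $g$ has distinct positive eigenvalues on every record of $\theta_0$. To see this, note that the semigroup of words has nonempty interior by (R). Choose an interior element whose complex eigenvalues on each record are distinct and have arguments in $\pi\mathbb Q$. A power of it is interior and real-diagonalizable, with positive eigenvalues. A small perturbation separates them.

Write $\lambda_{i,1}>\lambda_{i,2}>\cdots$ for the eigenvalues on record $i$, $v_{i,a}$ for the eigenvectors, and $\varphi_{i,a}$ for the dual basis. They depend smoothly on $\vartheta$ near zero. Define
$$D_i=\{x:\varphi_{i,2}(x_i)\ne0,\ \varphi_{l,1}(x_l)\ne0\text{ for }l\ne i\},\qquad\alpha_i=\frac{\varphi_{i,1}}{\varphi_{i,2}},\qquad\rho=\frac{\lambda_{i,1}}{\lambda_{i,2}}>1.$$
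The set $D_i$ is an affine chart. In it, $g$ multiplies $\alpha_i$ by $\rho$ and contracts every other coordinate.

For $y\in\mathbb R\cup\{\infty\}$, let $z_i(y)$ have record $i$ equal to $[yv_{i,1}+v_{i,2}]$ and each other record equal to $[v_{l,1}]$. As $n\to\infty$,
$$\operatorname{dist}\big(g^nx,\ z_i(\rho^n\alpha_i(x))\big)\to0,\tag{5}$$
uniformly for small $\vartheta$ and for $x$ with bounded coordinates in $D_i$.

A *probe* consists of a record $i$, words $w,w'$, a point $t^*\in Q$, and a number $y^*$. It defines
$$a(\vartheta,t)=\alpha_i\big(w_\vartheta E_\vartheta(t)\big),\qquad H(y)=h\big(w'_\vartheta z_i(y)\big).$$
Write $H^0$ for $H$ in the world $\omega_0$.

**Lemma C.2.** *Suppose all records of $\theta_0$ are cone-free, and let $0<y_0\le1/2$. There are $p$ probes such that*
$$a_j(0,t_j^*)=0,\qquad\partial_ta_j(0,t_j^*)\ne0,\qquad|y_j^*|\le y_0,\qquad H^0_j(y_j^*)\ne H^0_j(0),$$
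*and the gradients $\partial_\vartheta a_j(0,t_j^*)$ are linearly independent.*

*Proof.* Fix $\dot\vartheta\ne0$, and take $i$ from Lemma A.3. By Lemma C.1, there are words $w_\pm$ with $\pm\varphi_{i,1}(w_\pm\tilde s_i)>0$. The signs persist when $\tilde s_i$ is replaced by $W(t^*)\tilde s_i$, for small $t^*$ in the open dense set of Lemma A.3. Scaling durations to zero connects both $w_\pm$ to the empty word. Hence some word $w$ has $\varphi_{i,1}(wW(t^*)\tilde s_i)=0$.

The map $wE$ is a submersion at $t^*$, and $D_i$ meets the hypersurface $\{\varphi_{i,1}=0\}$ in a dense subset. After a small change of $t^*$, we have $wE(t^*)\in D_i$, $a=0$ and $\partial_ta\ne0$.

Along the fibre of $E$ through $t^*$, we still have $a=0$, and
$$\dot a=\text{constant}+D(\alpha_i\circ w)\,\dot E.$$
The covector $D(\alpha_i\circ w)$ is constant along the fibre and nonzero on $T_i$. By (2), $\dot a$ has a nonzero derivative along the fibre. A further small change of $t^*$ makes $\dot a\ne0$.

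The gradients obtained in this way have no common kernel, so $p$ of them are independent.

Finally, $Z=v_{i,1}\varphi_{i,2}^\top\in\mathfrak g_i$ satisfies $e^{yZ}z_i(0)=z_i(y)$ and does not stabilize $z_i(0)$. Lemma A.1, applied with an open set $O\subseteq W(Q)$, supplies $w'$ and $y^*$. □

### C.3 Amplified queries

Change the chart linearly so that the gradients in Lemma C.2 are the coordinate covectors. The implicit function theorem gives smooth functions $t_j(\hat\vartheta,a)$, with values near $t_j^*$, such that $a_j(\hat\vartheta,t_j(\hat\vartheta,a))=a$.

Take a guess $\hat\vartheta\in B$, a small scale $r$, and $|y|\le1$. Let $\hat\rho$ be the ratio for probe $j$ at $\hat\vartheta$, and put $n=\lceil\log(1/r)/\log\hat\rho\rceil$. Then $1/r\le\hat\rho^{\,n}\le\bar\rho/r$ for a constant $\bar\rho$. The query is
$$w_j'\,g^n\,w_j\,W(t),\qquad t=t_j(\hat\vartheta,y\hat\rho^{-n}).\tag{6}$$

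Let $\vartheta\in B$ be the truth, $\rho$ its ratio, and $R=|\vartheta-\hat\vartheta|$. By (5) and equicontinuity of the readouts, the mean reply is $H_j(\eta)+o(1)$, where
$$\eta=\rho^na_j(\vartheta,t)=(\rho/\hat\rho)^n\big(y+\hat\rho^{\,n}\Delta_j\big),\qquad\Delta_j=a_j(\vartheta,t)-a_j(\hat\vartheta,t).\tag{7}$$
Here and below, $o(1)$ is uniform in the world, the guess and $y$, as $r\to0$. Smoothness gives a constant $C_1$ such that, for small $B$ and $r$,
$$|\Delta_j-(\vartheta-\hat\vartheta)_j|\le R/4,\qquad r^{C_1R}\le(\rho/\hat\rho)^n\le r^{-C_1R},\qquad C_1R\le1/4.\tag{8}$$
The functions $H_j$ are equicontinuous on $\mathbb R\cup\{\infty\}$.

### C.4 Upper bound in Theorem 5.1

**A test.** Put $6\kappa=\min_j|H_j^0(y_j^*)-H_j^0(0)|$. Restrict attention to worlds with $|H_j(y_j^*)-H_j(0)|>5\kappa$ for all $j$. For each $j$, compare the means of (6) at $y=0$ and $y=y_j^*$.

If $R\le cr$, then (7) and (8) give $|\eta-y|\le2\bar\rho c+o(1)$. For small $c$ and $r$, every pair of means differs by at least $4\kappa$.

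If $R\ge Lr$ with $L\ge4$, choose $j$ with $|(\vartheta-\hat\vartheta)_j|=R$. Both of its queries have
$$|\eta|\ge r^{C_1R}\frac{R}{2r}\ge\min\Big\{\frac L4,\ \frac{r^{-1/4}}2\Big\}.$$
For the last inequality, use $r^{C_1R}\ge1/2$ when $R\le\sqrt r$, and $r^{C_1R}\ge r^{1/4}$ otherwise. For large $L$ and small $r$, both means are within $\kappa$ of $H_j(\infty)$, so they differ by at most $2\kappa$.

Accept when all empirical differences exceed $3\kappa$ in absolute value. After rescaling $r$, we obtain constants $\Lambda,r_0$ and a test for every radius $r\le r_0$. It accepts if $R\le r$ and rejects if $R\ge\Lambda r$, with any fixed confidence, from $O(1)$ endpoints. Take $r_0$ so small that $B$ contains the cube of radius $2r_0$.

**Localization.** Define $U(\omega_0)$ by $|\vartheta|<r_0$ and the restriction on $H_j$ above. A world with the same means as $\omega_0$ on all words has $\vartheta=0$, by Lemma A.2. Taking $\hat\vartheta=0$ and $r\to0$ in (7) shows that it also has the same $H_j(0)$ and $H_j(y_j^*)$. So Lemma A.4 applies.

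**Search.** Keep a stack of guesses with root $0$ at depth zero. Call an entry at depth $d$ *good* if it is within $r_d=2^{-d}r_0$ of the truth, and *bad* otherwise. The root is good.

In one round, let the top entry have depth $d$. Take an $r_d/(2\Lambda)$-net, of constant size, in the cube of radius $r_d$ around that entry. Test each net point at radius $r_d/(2\Lambda)$. Push an accepted point if there is one. Otherwise pop the top entry, unless it is the root.

With $O(1)$ endpoints, all tests in a round meet their guarantees with conditional probability at least $0.95$. In that case every accepted point is good at depth $d+1$, and a good top entry forces an acceptance. So the round pushes a good entry or pops a bad one.

The number of good entries minus the number of bad ones, excluding the root, thus rises by one in a correct round. It falls by at most one in any other round. By Azuma's inequality, at most $D/2$ of $2D$ rounds are incorrect, except with probability $e^{-c'D}$. The stack then holds at least $D$ good entries above the root, so one of them has depth $d\ge D$. The entry at depth $D$ has error at most $r_D+\dots+r_d\le2r_D$.

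Take $D\asymp\log(1/(\varepsilon\delta))$. There are $O(D)$ endpoints, each of duration $O(D)$. □

### C.5 Upper bound in Theorem 6.1

**Short words.** For reversible tools, words of arbitrarily small duration cover a neighborhood of the identity. Indeed, words of duration at most $\tau$ contain an open set $V\subset G$, by (R). Each $-A_e$ is a positive combination of the other tools. By the Lie–Trotter formula, the open set $V^{-1}$ therefore contains a word $w$ of duration $O(\tau)$. Then $Vw$ is a neighborhood of the identity.

Let $\mathcal L$ consist of all words of duration at most $\tau$, with $\tau$ small enough that they are legal throughout $\mathcal C$. Fix $\omega_0$. Choose an open neighborhood $O$ of its reference $s$ with two properties. First, every point of $O$ is reached in $\theta_0$ by a word in $\mathcal L$. Second, $\gamma O\subset K$ for every world of $\mathcal C$ with small $\vartheta$. The second is possible because the elements $\gamma$ form a compact set and the references form a compact subset of $K$.

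**Legal probes.** For each record $i$, choose eigenbases so that $z_i(0)=s$. Choose $y_0\le1/2$ so that the closed cube of radius $5y_0$ in each chart $D_i$ lies in $O$. Choose $\tau'\le\tau$ so that words of duration at most $2\tau'$, started in the cube of radius $4y_0$, stay in the cube of radius $5y_0$.

Let $g_i$ be diagonal in the chosen bases, with decreasing positive eigenvalues, and close enough to the identity to be a word of duration at most $\tau'$. Shrink $Q$ so that each $W(t)$ and its inverse are such words. Repeat the proof of Lemma C.2 with $g_i$ in place of $g$. The crossing is now supplied by $w=W(t^*)^{-1}$, which returns the state to $z_i(0)$.

Each application of $g_i$ expands $\alpha_i$ and contracts the other coordinates. The final value of $\alpha_i$ is $\eta$. Hence, for small $B$ and $r$, the query (6) stays in $O$, and is legal, whenever $|\eta|\le4y_0$.

**Halving the error.** Choose $b>0$ with $2\bar\rho b\le y_0$ such that, for each $j$, the translates
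$$H_j^0(\cdot+x)\big|_{[-2y_0,2y_0]},\qquad|x|\le2\bar\rho b,$$
are distinct. If no such $b$ existed, some $H_j^0$ would have arbitrarily small periods on $[-y_0,y_0]$. It would then be constant there, contrary to Lemma C.2.

By compactness, there are a finite set $\mathcal Y\subset[-2y_0,2y_0]$ and $\kappa>0$ such that any two of these translates with $|x-x'|\ge b/4$ differ by at least $\kappa$ somewhere on $\mathcal Y$.

Define $U(\omega_0)$ by $|\vartheta|<br_0$ and $\max_j\sup_{|y|\le4y_0}|H_j-H_j^0|<\kappa/8$, with $r_0$ small. A world with the same means as $\omega_0$ on $\mathcal L$ has $\vartheta=0$ and $h=h_0$ on $O$. So Lemma A.4 applies.

Suppose $R\le br$ and $r\le r_0$. Let $x_j$ be the value of $\hat\rho^{\,n}\Delta_j$ at $y=0$. By (8), $|x_j|\le2\bar\rho b$. Varying $y$ changes $t$ by $O(r)$, and hence changes $\Delta_j$ by $O(Rr)$. Therefore $\eta=y+x_j+o(1)$, and all queries with $y\in\mathcal Y$ are legal.

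Estimate their means to within $\kappa/8$. For small $r_0$, the translate by $x_j$ fits these estimates to within $3\kappa/8$. The translate that fits best in maximum norm therefore has $|\hat x_j-x_j|<b/4$. Add $\hat\rho^{-n}\hat x_j$ to coordinate $j$ of the guess, for every $j$. By (8), the new error is at most $br/4+R/4\le br/2$.

Start from $\hat\vartheta=0$ and $r=r_0$, and halve $r$ a total of $D\asymp\log(1/\varepsilon)$ times. Each step needs $O(\log(D/\delta))$ endpoints to fail with probability at most $\delta/(2D)$. If neither the pilot nor any step fails, every query is legal and the output is accurate. □

## D Lower Bounds

Write $F_u$ for the mean reply and $P_u$ for the transcript law along a hard family. The Gaussian chain rule gives
$$\mathrm{KL}(P_u\|P_0)=\frac1{2\sigma^2}\,\mathbb E_u\sum_r\big(F_u(w_r)-F_0(w_r)\big)^2.\tag{9}$$
Two standard inequalities apply (Tsybakov, 2009). A test of $u$ against $0$ with both errors at most $\delta$ needs $\mathrm{KL}\ge\log(1/(4\delta))$. Identifying one of $M$ values with error at most $\delta$ needs $\max_u\mathrm{KL}(P_u\|P_0)\ge(1-\delta)\log M-\log2$.

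Along either hard family, distance in $\mathcal M$ is $\gtrsim|u-u'|$. A reference family embeds in $\mathcal M$, because $\Gamma$ acts freely on the tools alone.

For a clock family, the monomials in the blocks on record $i$ span all matrices. Hence some monomial $P$ containing the letter $e$ has nonzero trace on that record. The smooth invariant $\sum_l(\operatorname{tr}P(A_{1,l},\dots,A_{k,l}))^2$ then has a positive derivative in $u$.

### D.1 Proof of Theorem 4.2

Let $d_{\mathsf C}$ be Hilbert's projective metric. A linear map sending $\operatorname{int}\mathsf C$ into itself has Lipschitz constant at most $\tanh(\Delta/4)\le1$, where $\Delta$ is the diameter of its image (Birkhoff, 1957).

Let $A$ be strictly inward, $v\in\operatorname{int}\mathsf C$ and $\psi\in\operatorname{int}\mathsf C^*$. For small $\beta>0$, the flow of $A'=A-\beta v\psi^\top$ preserves $\mathsf C$. Duhamel's formula reads
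$$e^{tA}x=e^{tA'}x+\beta\int_0^te^{(t-t')A'}v\;\psi(e^{t'A}x)\,dt'.$$
In the cone order, it gives $c\,t\,\psi(x)v\preceq e^{tA}x\preceq C\psi(x)v$ for $x\in\mathsf C$ and $0<t\le1$. With $b=c/C$, the image diameter is at most $2\log(1/(bt))$. Hence
$$d_{\mathsf C}(e^{tA}x,e^{tA}y)\le(1-bt)\,d_{\mathsf C}(x,y)\qquad(0<t\le1).\tag{10}$$
Split all calls into pieces of duration at most one.

In part 1, (10) gives $d_{\mathsf C}(e^{tA}x,s_i)\le(1-bt)d_{\mathsf C}(x,s_i)+O(t)$ for every nonzero block. So all trajectories at $u=0$ remain in a compact subset of $\mathbb P(\operatorname{int}\mathsf C)$. In part 2 the same holds for all words that are legal at $u=0$. On this compact set, $d_{\mathsf C}(e^{tA}x,x)\le Vt$ for a constant $V$.

Let $x$ and $y$ be record $i$ in the worlds $0$ and $u$. A call to the rescaled block gives
$$d_{\mathsf C}(e^{(1+u)tA}y,e^{tA}x)\le(1-bt)\,d_{\mathsf C}(y,x)+Vut.$$
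Other calls do not increase the distance. By induction it never exceeds $Vu/b$. Hence $|F_u(w)-F_0(w)|\lesssim u$, uniformly over the words considered.

Take $u\asymp\varepsilon$ with the two systems more than $2\varepsilon$ apart. A learner then gives a test with both errors at most $\delta$. In part 2, stop and answer $u$ just before any word that is illegal at $0$; both errors remain at most $\delta$. Now (9) gives $N\varepsilon^2\gtrsim\log(1/(4\delta))$. □

### D.2 Lower bounds in Theorem 5.1

The means are bounded, so (9) is $O(N)$. Two-point testing gives $N\gtrsim\log(1/\delta)$.

Choose $M\asymp\varepsilon^{-1/2}$ values of $u$ in $[0,\sqrt\varepsilon]$ whose systems are more than $2\varepsilon$ apart. For one of them, (9) must be $\gtrsim\log(1/\varepsilon)$. Hence $N\gtrsim\log(1/\varepsilon)$.

For these values, Grönwall's inequality on $X$ gives
$$\big(F_u(w)-F_0(w)\big)^2\lesssim\min\{1,\varepsilon e^{C|w|}\}\lesssim\frac{1+|w|}{\log(1/\varepsilon)}.$$
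The second step follows by splitting at $|w|=\log(1/\varepsilon)/(2C)$. Substitution in (9) gives $\mathrm{Time}_{\mathcal C}\gtrsim\log^2(1/\varepsilon)$. □

### D.3 Lower bound in Theorem 6.1

**Legal intervals.** Parametrize the reference family by $u\in[0,1]$. For a word $w$, let $I_w$ be the set of $u\in(0,1)$ at which it is legal. Lift $K_i$ to an open convex cone. By continuity, a legal lifted trajectory stays in that cone. This condition is open and convex in $u$, so $I_w$ is an open interval or is empty.

Suppose $(u-d,u+d)\subseteq I_w$. In the affine chart, the final value of record $i$ has the form
$$x(u+v)=x(u)+\frac{v}{1+\lambda v}\,\zeta.$$
There is no pole for $|v|<d$, so $|\lambda|d\le1$. The image lies in $K_i$, so $\|\zeta\|d\le2\operatorname{diam}K_i$. Use the formula for $|v|\le d/2$ and the diameter otherwise. We obtain
$$|F_{u+v}(w)-F_u(w)|\le C|v|/d\qquad(|v|<d).\tag{11}$$

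An accurate output gives an estimate with $|\hat u-u|<\varepsilon'$, where $\varepsilon'\asymp\varepsilon$. Append a dummy query with interval $(\hat u-\varepsilon',\hat u+\varepsilon')\cap(0,1)$. Padding with empty words, we obtain intervals $I_1,\dots,I_N$. Under $P_u$, all of them contain $u$ with probability at least $1-\delta$. Call this event *success*.

**One event for each scale.** Let $u\in[1/4,3/4]$. Give the scales $x\in[\varepsilon',1/4]$ the measure $d\nu=dx/x$, of total mass $L=\log(1/(4\varepsilon'))$.

Let $r=r(u,x)$ be the first index with $[u-x,u+x]\not\subseteq I_r$. The dummy query ensures that it exists. For $j<r$, put $d_j=\operatorname{dist}(u,\partial I_j)>x$, and define
$$J(u,x)=\sum_{j<r}\frac{C^2x^2}{\sigma^2d_j^2}.$$
Integrating each term over $x<d_j$ gives $\int J\,d\nu\le C_2N$, where $C_2=C^2/(2\sigma^2)$. Put $\Lambda=4C_2N/L$, and let $\mathcal E_\pm(u,x)$ be the event
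$$u\in I_r,\qquad\operatorname{dist}(u\pm x,I_r)\ge\frac{x}{2N},\qquad J(u,x)\le\Lambda.$$

On success, one of the two events holds for all $x$ outside a set of measure at most $L/4+2$. Indeed, Markov's inequality bounds the measure of $\{J>\Lambda\}$ by $L/4$. Each of the $2N$ interval endpoints, at distance $d$ from $u$, excludes only the scales $d\le x<d/(1-1/(2N))$. These have measure at most $1/N$. Thus, for large $L$,
$$\sum_\pm\int P_u\big(\mathcal E_\pm(u,x)\big)\,d\nu\ge L/2.\tag{12}$$

**Change of measure.** The event $\mathcal E_\pm$ is decided before reply $r$. All earlier words are legal at both $u$ and $u'=u\pm x$. Let $Z$ be the likelihood ratio $dP_u/dP_{u'}$ of the first $r-1$ replies. By optional stopping,
$$Z^2\exp\Big(-\sigma^{-2}\sum_{j<r}\big(F_u(w_j)-F_{u'}(w_j)\big)^2\Big)$$
has mean one under $P_{u'}$. By (11), the exponent is at least $-J$. Cauchy–Schwarz gives $P_u(\mathcal E_\pm)^2\le e^\Lambda P_{u'}(\mathcal E_\pm)$.

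Apply Cauchy–Schwarz to (12) and integrate over $u$:
$$\sum_\pm\iint P_{u\pm x}\big(\mathcal E_\pm(u,x)\big)\,d\nu\,du\ \ge\ e^{-\Lambda}L/16.\tag{13}$$

**Counting failures.** Change variables to $u'=u\pm x$, and fix $u'$ and a transcript. The event $\mathcal E_\pm(u,x)$ forces $r$ to be the first index with $u'\notin I_r$. In particular, the transcript is a failure at $u'$.

The side of $I_r$ on which $u'$ lies determines the sign. Also $x/(2N)\le\operatorname{dist}(u',I_r)\le x$, which confines $x$ to a set of measure at most $\log(2N)$. The left side of (13) is therefore at most $\delta\log(2N)$. Hence
$$\frac{4C_2N}{L}\ \ge\ \log\frac L\delta-\log\big(16\log(2N)\big).$$
If $N\le(L/\delta)^2$, the right side is at least $\tfrac12\log(L/\delta)$ for large $L$. Otherwise $N\ge L\log(L/\delta)$ already. In both cases $N\gtrsim L\log(L/\delta)$. □
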